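\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Random Consistent Predictions in Online Inverse Linear Optimization: Finite Regret in Every Dimension, Average-Case Optimality, and a Tight Factorial Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

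\begin{document}
\maketitle

\begin{abstract}
In online inverse linear optimization, a learner tries to predict an agent's linear objective on $\R^n$ from the agent's past optimal actions.
A natural rule is to predict a uniformly random unit vector among those that explain all past actions.
Sakaue et al.~(2025) proved that this rule has expected regret at most $2\pi$ for $n=2$ and pointed out that their argument breaks down for $n\ge3$.
Other methods have since attained the minimax regret of $\Theta(\sqrt n)$, but the behavior of this rule has remained unknown.
We determine it in every dimension: its worst-case expected regret over all time horizons is $\Theta((n-1)!)$, with absolute constants.
The upper bound holds for arbitrary compact action sets and follows from a new inequality for nested convex cones.
The lower bound needs only two actions per round, and it persists when the uniform distribution is replaced by any continuous positive density.
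Thus, no such prior improves on the uniform one by more than a constant factor.
In contrast, when the true objective is uniformly random and the action sets are finite or polyhedral, the same rule has expected regret at most $16\sqrt{n+1}$, which is optimal among all learners up to a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}
Inverse optimization looks for an objective function under which observed decisions are optimal.
There are usually many such functions, and a method that must act on its estimate has to select one.
This paper is about what happens when the selection is left to chance.

We work in the online model of B\"armann et al.~\cite{BPS}.
In round $t=1,\dots,T$, an \emph{agent} takes an action $x_t$ that maximizes $\ip{c^*,x}$ over a set $X_t\subseteq\R^n$.
A \emph{learner}, who does not know $c^*$, announces a prediction $\hat c_t$ before seeing $(X_t,x_t)$.
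Its \emph{regret} is the total objective value lost by optimizing $\hat c_t$ in place of $c^*$.
The vectors that explain the first $t-1$ observations form a convex cone $C_t$.

Choosing $\hat c_t$ from $C_t$ is not enough to learn: Besbes et al.~\cite[Theorem~2]{BFL} showed that even the circumcenter of the consistent set can incur linear regret.
Sakaue et al.~\cite[Appendix~C]{STBO} proposed drawing $\hat c_t$ uniformly from the unit vectors of $C_t$.
We call this rule \emph{uniform sampling}.
It has no parameters, does not depend on the order of the observations, and coincides with Thompson sampling under the uniform prior.
For $n=2$, they bounded its expected regret by $2\pi$, charging each round to the length of the arc that it removes.
They also identified the obstacle for $n\ge3$: a spherical region can have tiny area and large diameter, so the removed area no longer pays for the regret.

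Later work obtained horizon-independent bounds with quite different algorithms (see Table~\ref{tab}), which leaves the meaning of this obstacle unclear.
Does uniform sampling have finite regret in higher dimensions?
If so, how much do elongated regions really cost, and can a better prior avoid the cost?

\begin{table}[t]
\centering
\caption{Regret bounds when $c^*$ is a unit vector and the action sets have diameter at most one. Bounds for randomized methods are in expectation.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
 & Method & True objective & Regret\\
\midrule
\cite{GGK} & John-ellipsoid center & Worst case & $\exp(O(n\ln n))$\\
\cite{STBO} & Online Newton step & Worst case & $O(n\ln T)$\\
\cite{Sak,GGL,Zhou} & Matrix weights, variable metrics & Worst case & $\Theta(\sqrt n)$\\
\cite{STBO} & Uniform sampling, $n=2$ & Worst case & $\le2\pi$\\
\midrule
Theorems~\ref{thm:upper} and~\ref{thm:lower} & Uniform sampling & Worst case & $\Theta((n-1)!)$\\
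Theorem~\ref{thm:lower} & Any continuous positive prior & Worst case & $\Omega((n-1)!)$\\
Corollary~\ref{cor:average} & Uniform sampling & Uniformly random & $\Theta(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
We first prove that uniform sampling has expected regret $O((n-1)!)$ for every $n$ and $T$ (Theorem~\ref{thm:upper}).
To our knowledge, finiteness was open already for $n=3$.
The difficulty is that a round may remove an arbitrarily small part of $C_t$, and other rounds may reshape $C_t$ arbitrarily often.
We handle both by dominating the sampling distributions with distributions whose total movement is bounded (Proposition~\ref{prop:cones}).

We then show that the rule is optimal on average.
For any log-concave prior with covariance $\Sigma$, posterior sampling has Bayesian regret at most $16\tr\Sigma^{1/2}$ (Theorem~\ref{thm:bayes}).
For uniform sampling, this gives the optimal rate $O(\sqrt n)$ with an exponential tail (Corollary~\ref{cor:average}).

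Finally, we show that the factorial is real.
A fixed sequence of two-action problems forces expected regret at least $(n-1)!$, and every continuous positive prior can be forced to incur $(n-1)!/9$ (Theorem~\ref{thm:lower}).
The construction makes $C_t$ thin at $n-2$ widely separated scales.
Each scale makes errors more likely, and the gains multiply.
Hence the worst and average cases of one rule differ by a factor of order $(n-1)!/\sqrt n$.

\subsection{Related work}
The $O(\sqrt T)$ bound of \cite{BPS} was improved to $O(n^4\ln T)$ by Besbes et al.~\cite{BFL} and to $O(n\ln T)$ by Gollapudi et al.~\cite{GGK}; Sakaue et al.~\cite{STBO} attained the latter rate efficiently.
Cai et al.~\cite{Cai} gave an efficient $O(n)$-regret method.
Sakaue~\cite{Sak} reached the optimal rate $O(\sqrt n)$, and Gupta et al.~\cite{GGL} and Zhou~\cite{Zhou} reached it deterministically in polynomial time.
The minimax rate is therefore settled, and our subject is the performance of sampling.

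The closest upper bounds are those for deterministic rules that cut through the middle of the consistent set: the $\exp(O(n\ln n))$ bound of \cite{GGK} and the bounds of Paes Leme and Schneider~\cite{PLS} for halving rules in contextual search.
There, every costly round makes a definite amount of progress.
This fails for a sampled prediction, which can lie arbitrarily close to the boundary, and our lower bound is built from very shallow cuts.
Our upper bound borrows the greedy collection of thin directions from Lobel et al.~\cite{LPV}, as a device of the analysis only.
Lemma~\ref{lem:chords}(b) is a conic version of the section--projection inequality of Rogers and Shephard~\cite{RS}, and Lemma~\ref{lem:frames} is in the spirit of nested convex body chasing~\cite{BBE}.

Predicting with a random consistent hypothesis is a classical idea in mistake-bound learning~\cite{Maass}.
The classical argument bounds the regret by the logarithm of the reciprocal of the prior mass of $C_{T+1}$, which can be arbitrarily large here.
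For linear bandits, Hamidi and Bayati~\cite{HB} showed that Thompson sampling can incur linear regret for exponentially many rounds; their feedback model differs from ours.
Our average-case analysis follows the information-ratio approach of Russo and Van Roy~\cite{RVR} and uses the potential $\tr\Sigma^{1/2}$, which Cosson et al.~\cite{Cos} used for Bayesian contextual search.
The step specific to our problem is inequality~\eqref{eq:spread}, which allows any number of actions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem setting}
Let $n\ge2$, let $|\cdot|$ be the Euclidean norm, and let $\B^n$ and $\Sp^{n-1}$ be the unit ball and sphere.
We use the normalization of \cite[Appendix~C]{STBO}: $c^*\in\Sp^{n-1}$, and each $X_t\subseteq\frac12\B^n$ is non-empty and compact.
With $x_t\in\argmax_{x\in X_t}\ip{c^*,x}$ and $\hat x_t\in\argmax_{x\in X_t}\ip{\hat c_t,x}$, where ties are broken arbitrarily, the regret is
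\[
R_T^{c^*}=\sum_{t=1}^T\ip{c^*,x_t-\hat x_t}.
\]
Each term lies in $[0,1]$.
The pair $(X_t,x_t)$ may depend on $c^*$ and on all earlier rounds, but not on the random draw of round $t$.
The planar analysis of \cite{STBO} relies on the same independence.

\begin{definition}
The \emph{consistent cone} in round $t$ is
\[
C_t=\{c\in\R^n:\ip{c,x_s-x}\ge0\text{ for all }s<t\text{ and }x\in X_s\}.
\]
\emph{Uniform sampling} draws $\hat c_t$ from $C_t\cap\Sp^{n-1}$ according to the normalized surface measure of the unit sphere of $\operatorname{span}C_t$.
\end{definition}

\subsection{Notation for cones}
For a Borel cone $A\subseteq\R^j$, let $\sigma(A)$ be the surface area of $A\cap\Sp^{j-1}$ (its cardinality if $j=1$), and write $\int_Ah\,d\sigma$ for the integral over $A\cap\Sp^{j-1}$.
Polar coordinates give
\begin{equation}\label{eq:polar}
\vol(A\cap\B^j)=\frac{\sigma(A)}{j}
\qquad\text{and}\qquad
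\int_Ae^{-|x|}\,dx=(j-1)!\,\sigma(A).
\end{equation}
The $j$th coordinate of $x$ is $x(j)$, and $x_{\le j}$ and $x_{<j}$ consist of its first $j$ and first $j-1$ coordinates.
For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the sum of the Euclidean norms of the columns.

\section{An $O((n-1)!)$ regret bound for uniform sampling}\label{sec:upper}
This section shows that the regret stays bounded in every dimension.
The bound rests on the following inequality, which we prove in Sections~\ref{sec:stages} and~\ref{sec:dominate}.

\begin{proposition}\label{prop:cones}
Let $n\ge1$, $c^*\in\Sp^{n-1}$, and $\eps\in(0,1]$.
Let $C_1\supseteq\dots\supseteq C_T\ni c^*$ and $K_1\supseteq\dots\supseteq K_{T+1}\supseteq c^*+\eps\B^n$ be closed convex cones in $\R^n$ with non-empty interiors.
Then, for an absolute constant $A_0$,
\[
\sum_{t=1}^T\frac{\sigma(C_t\cap K_t\setminus K_{t+1})}{\sigma(C_t)}\le A_0\,(n-1)!\,\ln\frac{200}{\eps}.
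\]
\end{proposition}

\begin{theorem}\label{thm:upper}
There is an absolute constant $A_1$ such that uniform sampling satisfies $\E[R_T^{c^*}]\le A_1(n-1)!$ for all $n$, $T$, $c^*$, and action sets.
\end{theorem}
\begin{proof}
Fix $\eps\in(0,1]$.
Let $K_t$ be the set of $c$ with $\ip{c,x_s-x}\ge0$ for all $s<t$ and all $x\in X_s$ such that $\ip{c^*,x_s-x}\ge\eps$.
These cones decrease, and $K_t\supseteq C_t$.
They contain $c^*+\eps\B^n$ because $|x_s-x|\le1$.

Suppose that round $t$ has regret at least $\eps$.
Then $g=x_t-\hat x_t$ defines a constraint of $K_{t+1}$, and $\ip{\hat c_t,g}\le0$.
Hence $\hat c_t-sc^*\notin K_{t+1}$ for every $s>0$.
With $H=\operatorname{span}C_t$, it follows that $\hat c_t$ lies outside $K_{t+1}$ or on the boundary of $K_{t+1}\cap H$ in $H$, and this boundary has measure zero.
Given the past and $(X_t,x_t)$, the probability of regret at least $\eps$ is therefore at most $\sigma(C_t\cap K_t\setminus K_{t+1})/\sigma(C_t)$, computed in $H$.

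The rounds with $\dim C_t=d$ are consecutive and share the same $H$.
Applying Proposition~\ref{prop:cones} in each such space bounds the sum of these conditional probabilities, on every sample path, by
\[
A_0\ln\frac{200}{\eps}\sum_{d=1}^n(d-1)!\le2A_0(n-1)!\ln\frac{200}{\eps}.
\]
Taking expectations and integrating over $\eps\in(0,1]$ completes the proof.
\end{proof}

The idea behind Proposition~\ref{prop:cones} is as follows.
The sets $K_t\setminus K_{t+1}$ are disjoint.
If all the sampling distributions were at most $M$ times a single probability measure, the sum would be at most $M$.
No single measure works, since $C_t$ can collapse toward a subspace.
We instead construct dominating measures that follow the collapse while moving very little.

\subsection{Thin directions and slowly moving frames}\label{sec:stages}
Set $\delta_j=(\eps/200)^{j^3}$ and $\kappa=\eps/10$.
We divide the rounds into stages.
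Start with $H=\R^n$ and process $t=1,\dots,T$ in order.
As long as $H$ contains a unit vector $u$ with $|\ip{u,x}|\le\delta_{\dim H}|x|$ for all $x\in C_t$, name it $u_{\dim H}$ and replace $H$ with $H\cap u^\perp$.
Round $t$ belongs to \emph{stage $k$} if $\dim H=k$ when this loop stops.
Each stage is an interval, possibly empty, and $k\ge1$ since $\sum_j\delta_j^2<1$.

Fix a non-empty stage $k$, and take an orthonormal basis that ends with $u_{k+1},\dots,u_n$.
In every round of the stage, the following hold.
\begin{itemize}
\item[(T)] $|x(j)|\le\delta_j|x|$ for all $x\in C_t$ and $j>k$. In particular, $|x|\le2|x_{\le k}|$ on $C_t$.
\item[(W)] For every unit $u\in\R^k$, some $x\in C_t$ satisfies $|\ip{u,x_{\le k}}|>\delta_k|x|$.
\end{itemize}
Let $D_t\subseteq\R^k$ be the projection of $C_t$ onto the first $k$ coordinates.
For $j>k$, define the longest chord in direction $j$ by
\begin{equation}\label{eq:chord}
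\lambda_j(t)=\max\{p(j)-q(j):p,q\in C_t,\ p_{<j}=q_{<j},\ |p_{<j}|=1\}.
\end{equation}
By (T), we have $|p|,|q|\le2$ here, so the maximum is attained.
It is positive and non-increasing in $t$.

\begin{lemma}\label{lem:chords}
In every round $t$ of stage $k$:
\begin{itemize}
\item[(a)] for each $j>k$, there is a linear function $\psi(x)=x(j)-\varphi(x_{<j})$ with $|\psi(x)|\le\frac12\lambda_j(t)|x|$ on $C_t$;
\item[(b)] $(n-1)!\,\sigma(C_t)\ge\frac12(k-1)!\,\sigma(D_t)\prod_{j>k}\lambda_j(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j\ge k$, let $P_j$ be the projection of $C_t$ onto the first $j$ coordinates; it is closed by (T).
Fix $j>k$ and write $\lambda=\lambda_j(t)$.
The fiber of $P_j$ over $y\in P_{j-1}$ is an interval $[\alpha(y),\beta(y)]$, where $\alpha$ is convex, $\beta$ is concave, both are positively homogeneous, and $\beta(y)-\alpha(y)\le\lambda|y|$.

(a) The concave function $\beta(y)-\lambda|y|/2$ lies below the convex function $\alpha(y)+\lambda|y|/2$.
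Over the interior of $P_{j-1}$, the strict hypograph of the former and the strict epigraph of the latter are disjoint open convex cones with the same projection.
A separating hyperplane is therefore the graph of a linear function $\varphi$.
This gives $|x(j)-\varphi(x_{<j})|\le\lambda|x_{<j}|/2$ on the interior of $P_j$, and hence on $P_j$.

(b) Let $z=p_{<j}$ for a maximizing pair in \eqref{eq:chord}.
For $y\in P_{j-1}$ and $s>0$, the fiber over $y+sz$ has length at least $s\lambda$.
With $I_j=\int_{P_j}e^{-|x|}dx$, the layer-cake formula gives
\[
\int_{P_j}e^{-|x_{<j}|}\,dx
=\lambda\int_0^\infty\!\!\int_{\{\beta-\alpha\ge s\lambda\}}e^{-|y|}\,dy\,ds
\ge\lambda\int_0^\infty\!\!\int_{P_{j-1}}e^{-|y+sz|}\,dy\,ds
\ge\lambda I_{j-1}.
\]
By (T), we have $|x|\le(1+2\delta_j)|x_{<j}|$ on $P_j$, so rescaling yields $I_j\ge(1+2\delta_j)^{-j}\lambda I_{j-1}$.
Multiply these inequalities, and use \eqref{eq:polar} and $\prod_j(1+2\delta_j)^j\le2$.
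\end{proof}

Part (a) encloses $C_t$ in a slanted box over $D_t$, and part (b) says that the box is larger than $C_t$ by a factor of at most about $(n-1)!/(k-1)!$.
The next lemma shows that the boxes can be chosen with small total movement, however long the stage lasts.
Let $Q=[-\frac12,\frac12]^{n-k}$, and let $\iota\colon\R^k\to\R^n$ be the inclusion.

\begin{lemma}\label{lem:frames}
For the rounds $t$ of stage $k$, there are lower triangular matrices $M_t=[L_t\ V_t]$, with $L_t\in\R^{n\times k}$, $V_t\in\R^{n\times(n-k)}$, and the $k\times k$ identity as the top left block, such that:
\begin{itemize}
\item[(i)] every $x\in C_t$ equals $L_tx_{\le k}+|x|V_t\omega$ for some $\omega\in Q$;
\item[(ii)] $0<\det M_t\le2\prod_{j>k}\lambda_j(t)$;
\item[(iii)] $\|L_t-\iota\|+\|V_t\|_1\le\kappa$;
\item[(iv)] the numbers $m_t=\|L_{t+1}-L_t\|+\|V_{t+1}-V_t\|_1$, for $t$ and $t+1$ in the stage, sum to at most $\kappa/4$.
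\end{itemize}
\end{lemma}
\begin{proof}
For each $j>k$, we store a pair $(\psi_j,b_j)$.
To \emph{refresh} index $j$ in round $t$ is to set $b_j=\lambda_j(t)$ and take $\psi_j$ from Lemma~\ref{lem:chords}(a).
We refresh all indices in the first round of the stage.
In each later round, we scan $j=k+1,\dots,n$ in increasing order and refresh $j$ if $\lambda_j(t)<(1-2^{-j})b_j$.
Since the cones decrease, $|\psi_j(x)|\le b_j|x|/2$ holds on the current cone at every moment.

Let $[L\ V]$ be the inverse of the triangular map
\[
x\mapsto\bigl(x_{\le k},\ \psi_{k+1}(x)/b_{k+1},\ \dots,\ \psi_n(x)/b_n\bigr),
\]
and let $M_t$ be its value after the scan of round $t$.
Write $v_{k+1},\dots,v_n$ for the columns of $V$, so that $(v_j)_{<j}=0$ and $v_j(j)=b_j$.
Property (i) is immediate, and (ii) follows from $\prod_{j\ge2}(1-2^{-j})\ge\frac12$.

\emph{An estimate for linear functions.}
Let $J\ge k$, and consider a moment of round $t$ at which $b_j\le2\lambda_j(t)$ for all $k<j\le J$.
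Let $f$ be a linear function of the first $J$ coordinates with $|f(x)|\le|x|$ on $C_t$.
We claim that
\begin{equation}\label{eq:functional}
\sum_{i>k}|f(v_i)|\le5^J
\qquad\text{and}\qquad
\|f\circ L\|\le5^J/\delta_k.
\end{equation}
We have $f(v_i)=0$ for $i>J$.
For $k<j\le J$, a maximizing pair in \eqref{eq:chord} satisfies $p-q=\sum_{i\ge j}\gamma_iv_i$ with $\gamma_i=\psi_i(p-q)/b_i$.
Here $\gamma_j=\lambda_j(t)/b_j\ge\frac12$ and $|\gamma_i|\le2$.
Since $|f(p-q)|\le4$, we obtain $|f(v_j)|\le8+4\sum_{i>j}|f(v_i)|$.
Thus $s_j=2+\sum_{i\ge j}|f(v_i)|$ satisfies $s_j\le5s_{j+1}$ and $s_{J+1}=2$, whence $s_{k+1}\le2\cdot5^{J-k}\le5^J$.
The representation in (i), which is valid at every moment, gives $|f(Lx_{\le k})|\le s_{k+1}|x|/2$ on $C_t$.
Now (W) proves the second part of \eqref{eq:functional}.

\emph{Proof of (iii).}
Let $w_j=10^{j^2}$.
Since $\delta_j/\delta_k\le(\eps/200)^{j^2}$ for $j>k$,
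\[
\Gamma:=\sum_{j>k}w_j5^j\frac{\delta_j}{\delta_k}\le\sum_{j\ge2}\Bigl(\frac{\eps}{4}\Bigr)^{j^2}\le\frac{\kappa}{4}.
\]
After a scan, apply \eqref{eq:functional} to $f(x)=x(j)/\delta_j$ with $J=j>k$.
This shows that $\sum_i|v_i(j)|\le5^j\delta_j$ and that the $j$th row of $L$ has norm at most $5^j\delta_j/\delta_k$.
Hence $\|L-\iota\|+\|V\|_1\le2\Gamma\le\kappa$.

\emph{Proof of (iv).}
We use the potential $W=\sum_iw_i|v_i|$.
In the first round of the stage, the preceding bounds give $W\le\sum_jw_j\sum_{i\le j}|v_i(j)|\le\delta_k\Gamma$.
Consider a later refresh that replaces $(\psi_j,b_j)$ with $(\psi_j',b_j')$.
The function $f=(\psi_j'-\psi_j)/b_j$ depends only on the first $j-1$ coordinates and satisfies $|f(x)|\le|x|$ on $C_t$.
The smaller indices have already been scanned, so \eqref{eq:functional} applies with $J=j-1$.
Substituting into the definition of $[L\ V]$ verifies that the new matrix is given by
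\[
L'=L-v_j(f\circ L),\qquad v_j'=\frac{b_j'}{b_j}v_j,\qquad v_i'=v_i-f(v_i)v_j\quad(i\ne j),
\]
where $f(v_i)=0$ for $i>j$.
Therefore,
\[
\|L'-L\|+\|V'-V\|_1\le\bigl(5^{j-1}/\delta_k+5^{j-1}+1\bigr)|v_j|\le5^j|v_j|/\delta_k,
\]
while $W$ decreases by at least $(2^{-j}w_j-5^{j-1}w_{j-1})|v_j|\ge5^j|v_j|$.
As $W\ge0$, the total movement is at most $\Gamma\le\kappa/4$.
\end{proof}

\subsection{The dominating measures}\label{sec:dominate}
We remain in stage $k$.
For $y\in\R^k$ and $\omega\in Q$, let $\Phi_t(y,\omega)$ be the solution $x$ of
\begin{equation}\label{eq:Phi}
x=L_ty+|x|V_t\omega.
\end{equation}
By Lemma~\ref{lem:frames}(iii), the right-hand side is a contraction in $x$, so the solution exists and is unique.
It is positively homogeneous in $y$ and satisfies $x_{\le k}=y$ and $|y|\le|x|\le2|y|$.
Let $\nu_t$ be the law of $\Phi_t(\theta,\omega)$, where $\theta$ and $\omega$ are independent and uniform on $D_t\cap\Sp^{k-1}$ and $Q$, respectively.

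\begin{lemma}\label{lem:dominate}
Every Borel cone $A\subseteq C_t$ satisfies
$\dfrac{\sigma(A)}{\sigma(C_t)}\le8\,\dfrac{(n-1)!}{(k-1)!}\,\nu_t(A)$.
\end{lemma}
\begin{proof}
By the implicit function theorem applied to \eqref{eq:Phi}, the map $\Phi_t$ is smooth for $y\ne0$, with Jacobian
\[
\frac{|x|^{n-k}\det M_t}{1-\ip{V_t\omega,x}/|x|}\le2|x|^{n-k}\det M_t.
\]
By Lemma~\ref{lem:frames}(i), the image of $(D_t\cap\B^k)\times Q$ covers $A\cap\B^n$.
Changing variables, we obtain
\[
\frac{\sigma(A)}{k}=\int_{A\cap\B^n}|x|^{k-n}\,dx\le2\det M_t\cdot\frac{\sigma(D_t)}{k}\,\nu_t(A).
\]
The claim follows from Lemmas~\ref{lem:frames}(ii) and~\ref{lem:chords}(b).
\end{proof}

The measures $\nu_t$ and $\nu_{t+1}$ may be far apart in total variation.
However, they nearly agree on convex cones that contain a ball around $c^*$.

\begin{lemma}\label{lem:stable}
Let $t$ and $t+1$ be in stage $k$, and put $\eta_t=2m_t/\kappa$.
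Every closed convex cone $K\supseteq c^*+\eps\B^n$ satisfies
\[
\nu_{t+1}(K)-\nu_t(K)\le\ln\frac{\sigma(D_t)}{\sigma(D_{t+1})}+(k+1)\eta_t.
\]
\end{lemma}
\begin{proof}
Write $\eta=\eta_t\le\frac12$ and $y^*=c^*_{\le k}\in D_{t+1}$.
By (T) and Lemma~\ref{lem:frames}(iii), we have $|L_ty^*-c^*|\le2\kappa$.
Fix $\omega\in Q$, and define the cones
\[
S=\{y\in D_{t+1}:\Phi_{t+1}(y,\omega)\in K\},\qquad
S'=\{y\in D_{t+1}:\Phi_t(y,\omega)\in K\}.
\]
For $y\in S$, put $s=\eta|y|$, $x=\Phi_{t+1}(y,\omega)$, and $x'=\Phi_t(y+sy^*,\omega)$.
By \eqref{eq:Phi}, the vector $\xi=x'-x-sc^*$ equals
\[
s(L_ty^*-c^*)+(L_t-L_{t+1})y+|x|(V_t-V_{t+1})\omega+(|x'|-|x|)V_t\omega.
\]
Hence $|\xi|\le2\kappa s+2m_t|y|+\kappa(s+|\xi|)=4\kappa s+\kappa|\xi|$, which gives $|\xi|\le\eps s$.
Consequently, $x'\in x+s(c^*+\eps\B^n)\subseteq K$.

Thus $y\mapsto y+\eta|y|y^*$ maps $S$ into $S'$.
This map is injective, has Jacobian at least $1-\eta$, and increases norms by a factor of at most $1+\eta$.
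By \eqref{eq:polar}, we get $\sigma(S')\ge(1-\eta)(1+\eta)^{-k}\sigma(S)$.
Averaging over $\omega$ yields
\[
\nu_t(K)\ge\frac{\sigma(D_{t+1})}{\sigma(D_t)}\,(1-\eta)^{k+1}\,\nu_{t+1}(K).
\]
The claim follows from $1-ab\le(1-a)+(1-b)$ and $1-a\le\ln(1/a)$ for $a,b\in(0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cones}]
In any round of stage $k$, (W) lets us pick $k$ unit vectors in $D_t$, each at distance more than $\delta_k$ from the span of the previous ones.
Together with the origin, they span a simplex of volume at least $\delta_k^k/k!$.
Hence $\sigma(\R^k)/\sigma(D_t)\le(2k/\delta_k)^k$.
Summation by parts, Lemma~\ref{lem:stable}, and $\sum_t\eta_t\le\frac12$ now give
\[
\sum_{t\text{ in stage }k}\bigl(\nu_t(K_t)-\nu_t(K_{t+1})\bigr)
\le1+k\ln\frac{2k}{\delta_k}+\frac{k+1}{2}\le2k^4\ln\frac{200}{\eps}.
\]
By Lemma~\ref{lem:dominate}, the proposition holds with $A_0=16\sum_{k\ge1}k^4/(k-1)!<\infty$.
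\end{proof}

\section{Optimal regret for a random objective}\label{sec:average}
We now let the agent's objective $c$ be drawn from a prior $\mu$ on $\R^n$, without requiring $|c|=1$.
\emph{Posterior sampling} draws $\hat c_t$ from $\mu$ conditioned on $C_t$.
In this section, each $X_t\subseteq\frac12\B^n$ is a finite set or a polytope.
It may depend on the past observations and predictions, but it is conditionally independent of $c$ given them.
The agent's action is then almost surely unique, and $\mu$ conditioned on $C_t$ is the posterior law of $c$.

\begin{theorem}\label{thm:bayes}
If $\mu$ has a log-concave density and covariance matrix $\Sigma_1$, then posterior sampling satisfies $\E[R_T^c]\le16\tr\Sigma_1^{1/2}$ for every $T$.
\end{theorem}
\begin{proof}
Condition on the past and on $X_t$.
The posterior has a log-concave density; let $m$ and $\Sigma\succ0$ be its mean and covariance.
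Fix $x_0\in\argmax_{x\in X_t}\ip{m,x}$, and put $\Delta(a)=\ip{m,x_0-a}\ge0$ for $a\in X_t$.
Since $\hat x_t$ is independent of $c$ and has the same law as $x_t$, the expected regret of the round is
\[
r=\E\ip{c-m,x_t-x_0}=\E\ip{c,x_t-x_0}+\E\Delta(x_t).
\]
A real log-concave variable $Z$ with mean zero and variance one has density at most one \cite[Lemma~5.5]{LV}, so $\E Z_+=\frac12\E|Z|\ge\frac18$.
For each fixed $a\in X_t$, the optimality of $x_t$ therefore gives
\[
\E\ip{c,x_t-x_0}\ge\E\ip{c,a-x_0}_+\ge\E\ip{c-m,a-x_0}_+-\Delta(a)\ge\tfrac18|\Sigma^{1/2}(a-x_0)|-\Delta(a).
\]
Averaging over $a$ with the law of $x_t$, we obtain
\begin{equation}\label{eq:spread}
\E|\Sigma^{1/2}(x_t-x_0)|\le8r.
\end{equation}

Let $m'$ and $\Sigma'$ be the posterior mean and covariance after $x_t$ is observed, and let $J=\E|\Sigma^{-1/4}(m'-m)|^2$.
We have $r=\E\ip{m'-m,x_t-x_0}$.
Since $|\Sigma^{1/4}v|^2\le|\Sigma^{1/2}v|$ for $|v|\le1$, the Cauchy--Schwarz inequality and \eqref{eq:spread} give $r^2\le8rJ$, so $r\le8J$.

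Expanding the squared Frobenius norm of $\Sigma^{1/4}-\Sigma^{-1/4}(\Sigma')^{1/2}$ shows that $2\tr(\Sigma')^{1/2}\le\tr\Sigma^{1/2}+\tr(\Sigma^{-1/2}\Sigma')$.
Moreover, $\E\Sigma'=\Sigma-\E(m'-m)(m'-m)^\top$.
Hence
\[
\E\tr(\Sigma')^{1/2}\le\tr\Sigma^{1/2}-J/2\le\tr\Sigma^{1/2}-r/16,
\]
and summing over the rounds proves the theorem.
\end{proof}

\begin{corollary}\label{cor:average}
In the setting of this section, let $c^*$ be uniform on $\Sp^{n-1}$.
Then uniform sampling satisfies
\[
\E[R_T^{c^*}]\le16\sqrt{n+1}
\qquad\text{and}\qquad
\Pr\bigl[R_T^{c^*}\ge i(32\sqrt{n+1}+1)\bigr]\le2^{-i}\quad(i=1,2,\dots).
\]
For $T\ge n$, there is a sequence of action sets on which every learner has expected regret at least $\sqrt{n/(2\pi)}$.
\end{corollary}
\begin{proof}
Write $c^*=c/|c|$ with $c$ standard Gaussian.
The norm $|c|$ is independent of $c^*$ and of the history, and $n/\sqrt{n+1}\le\E|c|\le\sqrt n$.
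After normalization, posterior sampling is uniform sampling.
Every posterior covariance satisfies $\tr\Sigma^{1/2}\le\sqrt{n\tr\Sigma}\le\sqrt{n\E|c|^2}=n$.
By Theorem~\ref{thm:bayes}, the expected future regret with respect to $c^*$ is at most $16n/\E|c|\le16\sqrt{n+1}$ after any history.
Thus, from any stopping time, a further regret of $32\sqrt{n+1}$ accumulates with probability at most $\frac12$.
Since each round contributes at most one, iterating gives the tail bound.

For the last claim, we use the coordinate construction of \cite[Section~5]{STBO}.
Let $X_t=\{\pm e_t/2\}$ for $t\le n$, where $e_t$ is the $t$th basis vector.
The sign of $c^*(t)$ is unbiased given the past and $|c^*(t)|$.
Any learner therefore incurs $\frac n2\E|c^*(1)|=n/(\sqrt{2\pi}\,\E|c|)\ge\sqrt{n/(2\pi)}$ in these rounds.
\end{proof}

\section{$\Omega((n-1)!)$ lower bound}\label{sec:lower}
We show that Theorem~\ref{thm:upper} is tight and that changing the prior does not help.
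For a continuous function $\rho\colon\Sp^{n-1}\to(0,\infty)$, let \emph{$\rho$-sampling} draw $\hat c_t$ from $C_t\cap\Sp^{n-1}$ with density proportional to $\rho$.
All the consistent cones in our instances are full-dimensional.

\begin{theorem}\label{thm:lower}
For every $n\ge2$, there exist $c^*$, $T$, and a fixed sequence of two-point sets $X_1,\dots,X_T$ on which uniform sampling has $\E[R_T^{c^*}]\ge(n-1)!$.
For every $n\ge3$ and every continuous positive $\rho$, there is such an instance on which $\rho$-sampling has $\E[R_T^{c^*}]\ge(n-1)!/9$.
\end{theorem}

A cone whose thickness in $q$ extra dimensions is proportional to a concave function $f$ behaves like its projection weighted by $f^q$.
We start with a weighted planar instance and trade one unit of the exponent for one dimension at a time.
After each trade, we split every cut into tiny cuts and choose a new weight that favors each of them in turn.

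Choose coordinates with $c^*=e_1$, and identify $\R^j$ with the span of $e_1,\dots,e_j$.
A polyhedral cone $C\subseteq\R^j$ is \emph{admissible} if $e_1$ is in its interior and $x(1)>0$ on $C\setminus\{0\}$.
A \emph{weight} on $C$ is a minimum of finitely many linear functions that is positive on $C\setminus\{0\}$.

\begin{definition}
A \emph{schedule} in $\R^j$ is a finite sequence of steps $(P_t,a_t,f_t)$, where $P_t$ is an admissible cone, $a_t$ is a unit vector with $a_t(1)>0$, $f_t$ is a weight on $P_t$, and $P_{t+1}\subseteq P_t\cap\{\ip{a_t,\cdot}\ge0\}$.
For an integer $q\ge0$, its \emph{$q$-value} is
\[
\sum_ta_t(1)\,\frac{\int_{A_t}f_t^q\rho\,d\sigma}{\int_{P_t}f_t^q\rho\,d\sigma},
\qquad\text{where }A_t=P_t\cap\{\ip{a_t,\cdot}<0\}.
\]
Let $\Val(j,q)$ be the supremum of the $q$-values of schedules in $\R^j$.
\end{definition}

First, a cut can be split into tiny cuts without reducing the regret $a(1)$ of an error.

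\begin{lemma}\label{lem:peel}
Let $P$ be an admissible cone, let $a$ be a unit vector with $a(1)>0$, let $E$ be a non-empty compact set of unit vectors in $P\cap\{\ip{a,\cdot}<0\}$, and let $\eta>0$.
There are unit vectors $a_1,\dots,a_N$ with $a_i(1)\ge a(1)$ such that each halfspace $H_i=\{\ip{a_i,\cdot}\ge0\}$ contains $P\cap\{\ip{a,\cdot}\ge0\}$, and the sets $U_i$ of unit vectors in $(P\cap H_1\cap\dots\cap H_{i-1})\setminus H_i$ have diameter at most $\eta$ and cover $E$.
\end{lemma}
\begin{proof}
Work in the hyperplane $x(1)=1$, with $e_1$ as the origin; radial projection from it to the sphere is $1$-Lipschitz.
There, $P$ is a polytope, and $\{\ip{a,\cdot}\ge0\}$ is a halfspace $\{\ip{u,y}\le h\}$ with $|u|=1$ and $a(1)=h/\sqrt{1+h^2}$, which increases with $h$.
For small $\gamma>0$ and then large $R$, the closed ball with center $-Ru$ and radius $r_0=R+h+\gamma$ is disjoint from $E$ and contains both $P\cap\{\ip{u,y}\le h\}$ and $\{|y|\le h\}$.
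Every halfspace containing this ball meets the first two requirements.

Let $B(r)$ be the concentric ball of radius $r$, and take $r_1$ with $P\subseteq B(r_1)$.
Fix a small $\beta>0$.
Suppose that the current polytope lies in $B(r)$, where $r_0+\beta\le r\le r_1$.
Choose finitely many supporting halfspaces of $B(r-\beta)$ whose intersection lies in $B(r-\beta/2)$, and cut with them one at a time.
Each removed piece lies in a cap of $B(r)$ of height $\beta$, and so has diameter at most $2\sqrt{2r_1\beta}$.
Repeat until the polytope lies in $B(r_0+\beta)$.
For small $\beta$, the pieces have diameter at most $\eta$ and cover $E$.
\end{proof}

\begin{lemma}\label{lem:lift}
For $2\le j<n$ and $q\ge1$, we have $\Val(j+1,q-1)\ge q\Val(j,q)$.
\end{lemma}
\begin{proof}
Consider a step $(P,a,f)$ of a schedule in $\R^j$, and let $A=P\cap\{\ip{a,\cdot}<0\}$.
We may discard steps with $A=\emptyset$.

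\emph{Adding a dimension.}
For $\tau>0$, the cone
\[
\hat P=\{(x,s):x\in P,\ |s|\le\tau f(x)/2\}\subseteq\R^{j+1}
\]
is admissible.
Let $\hat A$ be its part over $A$.
For $Z\in\operatorname{int}\hat P$ and $Y\in\hat P$, define
\[
F_Z(Y)=\max\{\lambda\ge0:Y-\lambda Z\in\hat P\}
\qquad\text{and}\qquad
I(Z)=\int_{\hat P}F_Z^{q-1}\rho\,d\sigma,
\]
with $F_Z^0=1$.
If $g_1,g_2,\dots$ are the inner facet normals of $\hat P$, then $F_Z(Y)=\min_i\ip{g_i,Y}/\ip{g_i,Z}$.
Thus $F_Z(Y)$ is jointly continuous, $F_Z(Z)=1$, and $I$ is continuous and positive.
We claim that
\begin{equation}\label{eq:gain}
\liminf_{\tau\to0}\int_{\hat A}\frac{\rho(Z)}{I(Z)}\,d\sigma(Z)\ge q\,\frac{\int_Af^q\rho\,d\sigma}{\int_Pf^q\rho\,d\sigma}.
\end{equation}
Parametrize the unit vectors of $\hat P$ as $(\theta,s)/\sqrt{1+s^2}$, with $\theta\in P\cap\Sp^{j-1}$ and $|s|\le\tau f(\theta)/2$.
Up to factors that tend to one uniformly as $\tau\to0$, we may replace the surface element with $d\sigma(\theta)\,ds$, replace $\rho$ with $\rho(\theta)$, and ignore the normalization in both arguments of $F$.

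Let $Z=(z,s_0)$.
For $\lambda>0$, the set of $s$ with $F_Z(\theta,s)\ge\lambda$ is empty unless $\theta-\lambda z\in P$.
In that case, its length is at most $\tau f(\theta-\lambda z)\le\tau(f(\theta)-\lambda f(z))$, because $f$ is superadditive.
For $q\ge2$, it follows that
\[
\int F_Z(\theta,s)^{q-1}\,ds
\le\tau\int_0^\infty(q-1)\lambda^{q-2}\bigl(f(\theta)-\lambda f(z)\bigr)_+\,d\lambda
=\frac{\tau f(\theta)^q}{q\,f(z)^{q-1}}.
\]
For $q=1$, the first and last expressions both equal $\tau f(\theta)$.
Hence
\[
I(Z)\le(1+o(1))\,\frac{\tau}{q\,f(z)^{q-1}}\int_Pf^q\rho\,d\sigma.
\]
The fiber of $\hat A$ over $z\in A$ has length $\tau f(z)$, so integrating $\rho/I$ proves \eqref{eq:gain}.

\emph{Splitting the cut.}
Fix $\tau$ and a non-empty compact set $E$ of unit vectors in $\operatorname{int}\hat A$.
Apply Lemma~\ref{lem:peel} to $\hat P$, $(a,0)$, $E$, and $\eta$.
Form the steps $(\hat P\cap H_1\cap\dots\cap H_{i-1},a_i,f_i)$ for $i=1,\dots,N$, with the following weights.
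If $U_i$ meets $E$, pick $Z_i\in U_i\cap E$ and set $f_i(Y)=F_{Z_i}(Y)+\eta Y(1)$.
Otherwise, set $f_i(Y)=Y(1)$.
By uniform continuity, as $\eta\to0$ we have
\[
f_i(Z)^{q-1}=1+o(1)
\qquad\text{and}\qquad
\int_{\hat P}f_i^{q-1}\rho\,d\sigma=(1+o(1))I(Z),
\]
uniformly in $i$ and $Z\in U_i\cap E$.
The cone of each step is contained in $\hat P$, and the $U_i$ cover $E$.
The $(q-1)$-value of these steps is therefore at least $(1-o(1))\,a(1)\int_E(\rho/I)\,d\sigma$.
Let $\gamma\in(0,1)$.
By \eqref{eq:gain}, for every sufficiently small $\tau$, we can choose $E$ and then $\eta$ so that this value is at least $(1-\gamma)q$ times the $q$-value of the original step.

\emph{Concatenation.}
Carry out this construction for the steps $t=1,2,\dots$ in order, with parameters $\tau_t$.
Since $f_{t+1}/f_t$ is bounded on $P_{t+1}\setminus\{0\}$, any sufficiently small $\tau_{t+1}$ ensures $\hat P_{t+1}\subseteq\hat P_t\cap\{\ip{(a_t,0),\cdot}\ge0\}$.
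The latter set lies in all the halfspaces used for step $t$, so the new steps form a schedule in $\R^{j+1}$.
Letting $\gamma\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first turn a schedule in $\R^n$ into an instance.
For each step $(P_t,a_t,f_t)$, present the sets $\{\pm g/2\}$ one by one, where $g$ ranges over the inner unit facet normals of $P_t$, and then present $\{\pm a_t/2\}$.
The agent's unique optimal actions are $g/2$ and $a_t/2$.
When $\{\pm a_t/2\}$ is presented, the consistent cone is exactly $P_t$, and the learner incurs regret $a_t(1)$ if its prediction lies in $A_t$.
The expected regret of $\rho$-sampling is thus at least the $0$-value of the schedule.
By Lemma~\ref{lem:lift},
\begin{equation}\label{eq:chain}
\Val(n,0)\ge(n-2)!\,\Val(2,n-2).
\end{equation}

It remains to bound the planar value.
Parametrize the unit circle of $\R^2$ by the angle $s$ from $e_1$, and let $G(\theta)=\int_0^\theta\rho(s)\sin^{n-2}s\,ds$.
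Take $\pi/2>\theta_1>\dots>\theta_{N+1}>0$ and a small $\gamma>0$.
Let $P_t$ be the cone over the arc $[-\gamma,\theta_t]$, let $a_t=(\sin\theta_{t+1},-\cos\theta_{t+1})$, and let $f_t$ be the linear function equal to $\sin(s+2\gamma)$ on the circle.
As $\gamma\to0$, the $(n-2)$-value tends to $\sum_t\sin\theta_{t+1}\,(G(\theta_t)-G(\theta_{t+1}))/G(\theta_t)$.
Refining the partition gives
\begin{equation}\label{eq:planar}
\Val(2,n-2)\ge\int_0^{\pi/2}\sin\theta\,\frac{G'(\theta)}{G(\theta)}\,d\theta.
\end{equation}

For $\rho=1$, inserting the factor $\cos s/\cos\theta>1$ into the definition of $G$ shows that $G(\theta)<\sin^{n-1}\theta/((n-1)\cos\theta)$.
The right-hand side of \eqref{eq:planar} thus exceeds $(n-1)\int_0^{\pi/2}\cos\theta\,d\theta=n-1$.
By \eqref{eq:chain}, we have $\Val(n,0)>(n-1)!$.

For general $\rho$, we use the freedom to choose $c^*$.
Fix an oriented great circle and eight equally spaced points on it, indexed by $i\in\mathbb{Z}/8\mathbb{Z}$.
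Let $G_i$ be the function $G$ obtained when $c^*$ is the $i$th point.
Since $\sin(s+\pi/4)\ge\sqrt2\sin s$ for $s\in[0,\pi/4]$, we have $G_i(\pi/2)\ge2^{(n-2)/2}G_{i+1}(\pi/4)$.
Multiplying these eight inequalities shows that $G_i(\pi/2)\ge2^{(n-2)/2}G_i(\pi/4)$ for some $i$.
For this choice of $c^*$, restricting \eqref{eq:planar} to $[\pi/4,\pi/2]$ yields
\[
\Val(2,n-2)\ge\frac{(n-2)\ln2}{2\sqrt2}>\frac{n-1}{9}\qquad(n\ge3).
\]
Together with \eqref{eq:chain}, this completes the proof.
\end{proof}

These instances are necessarily very long.
Appendix~\ref{app:linear} shows that uniform sampling also fails at moderate horizons: its regret can be $\Omega(T)$ for all $T$ up to $e^{\Omega(n)}$.

\section{Conclusion and discussion}
The planar guarantee of Sakaue et al.~\cite{STBO} extends to every dimension, and the right constant is $\Theta((n-1)!)$.
The elongated regions that obstructed their proof cannot make the regret diverge, but they make it factorial under every continuous positive prior.
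For a uniformly random objective, uniform sampling attains the optimal rate $\Theta(\sqrt n)$ without tuning.

Our results have some limitations.
The factorial behavior requires extremely thin cones.
Indeed, when the cones are full-dimensional, uniform sampling has positive regret in round $t$ with probability at most $1-\sigma(C_{t+1})/\sigma(C_t)$, so its expected regret is at most $\ln(\sigma(C_1)/\sigma(C_{T+1}))$ on any fixed instance.
We have also assumed exact sampling and optimal feedback.
We do not know whether the worst-case regret divided by $(n-1)!$ converges as $n\to\infty$, or whether a prior without a continuous positive density can do better.

\appendix
\section{Linear regret for exponentially many rounds}\label{app:linear}
The following construction combines thin directions with a large family of nearly orthogonal cuts.
Such families were used by Cohen et al.~\cite{CLP} to obtain an exponential lower bound for a bisection rule in contextual pricing.

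\begin{proposition}
There is an absolute constant $\alpha>0$ such that, for all sufficiently large $n$ and all $T\ge2$, uniform sampling has $\E[R_T^{c^*}]\ge\alpha\min\{T,e^{\alpha n}\}$ on some fixed instance.
\end{proposition}
\begin{proof}
Let $k=\lfloor n/2000\rfloor$ and $c^*=e_1$.
By the standard packing bound, there are $N=e^{\Omega(k)}$ unit vectors $u_t\in\R^k$ orthogonal to $e_1$ with $\ip{u_s,u_t}\le\frac14$ for $s\ne t$.
Put $z_t=(2e_1+u_t)/\sqrt5$ and $a_t=(e_1-3u_t)/\sqrt{10}$.
Then $\ip{a_t,z_t}=-1/\sqrt{50}$ and $\ip{a_s,z_t}\ge1/\sqrt{50}$ for $s\ne t$.
Define
\begin{align*}
D_t&=\{y\in\R^k:y(1)\ge|y|/\sqrt2,\ \ip{a_s,y}\ge0\text{ for all }s<t\},\\
P_t&=\{(y,w)\in D_t\times\R^{n-k}:|w|\le\tau_t\ip{z_t,y}\}.
\end{align*}
The function $\ip{z_t,\cdot}$ is positive on $D_1\setminus\{0\}$.
Hence $e_1\in\operatorname{int}P_t$, and the cones $P_t$ are nested if the numbers $\tau_t>0$ decrease fast enough.

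The cap $U_t=\{\theta\in\Sp^{k-1}:|\theta-z_t|\le\frac1{10}\}$ lies in $D_t\cap\{\ip{a_t,\cdot}<0\}$.
For a uniform unit vector $(y,w)$ of $P_t$, the law of $y/|y|$ converges in total variation, as $\tau_t\to0$, to the law on $D_t\cap\Sp^{k-1}$ with density proportional to $\ip{z_t,\theta}^{n-k}$.
Outside $U_t$, we have $\ip{z_t,\theta}\le1-\frac1{200}$.
On the concentric cap of radius $\frac1{20}$, which covers at least a $41^{-k}$ fraction of the sphere, we have $\ip{z_t,\theta}\ge1-\frac1{800}$.
The limiting odds against $U_t$ are thus at most $41^k(796/799)^{n-k}<1$.
For small $\tau_t$, it follows that $\ip{a_t,y}<0$ with probability at least $\frac12$.

In round $2t-1$, present the set consisting of the origin and the points $-g/2$, where $g$ ranges over the unit vectors of the dual cone of $P_t$.
The agent selects the origin, and the consistent cone becomes $P_t$.
In round $2t$, present $\{\pm a_t/2\}$, which costs at least $1/(2\sqrt{10})$ in expectation.
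Doing this for $t\le\min\{\lfloor T/2\rfloor,N\}$, and presenting singletons afterward, proves the claim.
\end{proof}

\end{document}
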